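\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the splitting in law]
{The characteristic polynomial on compact groups with enough reflections:\\ a short proof of the splitting in law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{0.8\linewidth}
\footnotesize
{\sc Abstract.}
Let $G$ be Haar distributed on a closed subgroup of $U(N)$ whose reflections send the first basis vector to every point of its orbit. Bourgade, Nikeghbali and Rouault (\cite{BNR}) showed that $\det(\Id-G)$ then splits in law into two independent factors. We deduce their theorem from one product of two block triangular matrices and translation invariance, without constructing the Haar measure from random reflections (Section 1). The same lines split all the leading principal minors jointly. For $U(N)$ we also give a proof with no reflection and no recursion on the group, by one row operation and Pythagoras' theorem (Section 2). It yields the joint law of the values at $1$ of the associated orthogonal polynomials, without Verblunsky coefficients.
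\end{minipage}
\end{center}
\vspace{0.4cm}

\begin{center}
\begin{minipage}[c]{0.8\linewidth}
\footnotesize
{\sc R\'esum\'e.}
Soit $G$ de loi de Haar sur un sous-groupe ferm\'e de $U(N)$ dont les r\'eflexions envoient le premier vecteur de base sur chaque point de son orbite. D'apr\`es \cite{BNR}, $\det(\Id-G)$ se scinde en loi en deux facteurs ind\'ependants. Nous le d\'eduisons d'un produit de deux matrices triangulaires par blocs et de l'invariance par translation (Partie 1). Pour $U(N)$, une seconde preuve, sans r\'eflexions, repose sur le th\'eor\`eme de Pythagore (Partie 2).
\end{minipage}
\end{center}
\vspace{0.8cm}

Throughout, $(e_1,\dots,e_N)$ is a fixed orthonormal basis of $\CC^N$ and $\langle x,y\rangle=x^*y$. For a square matrix $A$, we let $D_k(A)$ be the determinant of the upper left $k\times k$ block of $\Id-A$, with $D_0(A)=1$. A \emph{reflection} is a unitary matrix $r$ with $\rank(\Id-r)\leq 1$.

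\section{A triangular factorization, consequences}

\subsection{The general splitting.}
Consider a closed subgroup $\mathcal G$ of $U(N)$ and the stabilizer $\mathcal H$ of $e_1$ in $\mathcal G$, with their Haar probability measures $\mu_{\mathcal G}$ and $\mu_{\mathcal H}$. Being unitary, the elements of $\mathcal H$ have the block diagonal form $1\oplus H$. The hypothesis of \cite{BNR} reads
\begin{equation}\tag{R}
\text{for each $g\in\mathcal G$, some reflection $r\in\mathcal G$ satisfies $re_1=ge_1$.}
\end{equation}
The last assertion below is the main result of that note, \cite[Theorem 1.2]{BNR}.

\begin{thm}\label{main}
Assume {\rm (R)}, and take $G\sim\mu_{\mathcal G}$ and $K=1\oplus H\sim\mu_{\mathcal H}$ independent. Then
$$
\big(D_k(G)\big)_{1\leq k\leq N}\law\big((1-\langle e_1,Ge_1\rangle)\,D_{k-1}(H)\big)_{1\leq k\leq N}.
$$
In particular, $\det(\Id_N-G)\law(1-\langle e_1,Ge_1\rangle)\det(\Id_{N-1}-H)$.
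\end{thm}

\begin{proof}
Fix $g\in\mathcal G$ and pick $r$ as in (R). Write $\Id-r$ as a column $\binom{a}{b}$ times a row $(c\ \ d)$, where $a$ and $c$ are scalars, so that $ac=1-\langle e_1,ge_1\rangle$. Then
\begin{equation}\label{LU}
\Id-rK=(\Id-r)K+(\Id-K)=
\begin{pmatrix}a&0\\ b&\Id\end{pmatrix}
\begin{pmatrix}c&dH\\ 0&\Id-H\end{pmatrix}.
\end{equation}
The left factor is lower triangular, so the leading minors multiply: $D_k(rK)=ac\,D_{k-1}(H)$. Since $r^{-1}g\in\mathcal H$, we have $gK=r(r^{-1}g)K\law rK$. Hence
\begin{equation}\label{coset}
\big(D_k(gK)\big)_{k}\law\big((1-\langle e_1,ge_1\rangle)\,D_{k-1}(H)\big)_{k}.
\end{equation}
Integrate these laws against $\mu_{\mathcal G}(dg)$, and use $GK\law G$.
\end{proof}

The shortest earlier proof of this generality that we know is in \cite[Sections 2.2 and 2.3]{Ewens}. It follows the treatment of $U(N)$ by Bourgade, Hughes, Nikeghbali and Yor (\cite{BHNY}). We keep their idea of representing a coset of $\mathcal H$ by a rank one perturbation of the identity. Averaging over a subgroup is classical too (see \cite{DS}, and \cite[Section 1.2]{Neretin} in this context). The simplification concerns both halves of the earlier proof.
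\begin{enumerate}
\item That proof first establishes a criterion for a product $MK$ to be Haar distributed, using uniqueness of the Haar measure and conditional laws given the first column (\cite[Proposition 2.1]{BHNY}, restated as \cite[Theorem 1.1]{BNR}). It then applies the criterion to a random reflection $M$. Here $r$ is deterministic and has already disappeared from \eqref{coset} when we integrate. Neither the criterion nor a measurable choice of reflections is needed.
\item It then factors out $\det K$, identifies the range of $\Id-r$, reduces the columns of $K^*-r$ and multiplies back (\cite[Lemma 2]{Ewens}). Formula \eqref{LU} replaces these steps. It contains no inverse, holds unchanged when $re_1=e_1$, and shows every leading minor at once.
\end{enumerate}
For $SO(N)$, $U(N)$ and $Sp(N)$ there is an older route, due to Neretin (\cite[Section 1]{Neretin}), which gives the joint law of the leading minors of $\Id+G$. It goes through a Schur complement, which is defined almost everywhere and has to be shown to lie in the smaller group. Its relation to reflections is explained in \cite{BNN}.

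\subsection{Examples: unitary matrices, permutations with phases.}
We first check (R) for $U(N)$. Given a unit vector $x\neq e_1$, put $u=e_1-x$, $s=\langle u,e_1\rangle\neq0$ and
$$r=\Id-us^{-1}u^*.$$
Then $re_1=x$. Moreover $r$ fixes $u^\perp$, and $ru=-(\bar s/s)u$ because $\|u\|^2=s+\bar s$. So $r$ is a reflection. For $x=e_1$ take $r=\Id$.

Here $H$ is Haar distributed on $U(N-1)$, and $Ge_1$ is uniform on the unit sphere. Let $\rho_n$ be the law of one coordinate of a uniform unit vector of $\CC^n$. Normalizing a complex Gaussian vector shows that $\rho_n$ is the law of $e^{\ii\theta}\sqrt{\beta_{1,n-1}}$, for a uniform angle $\theta$ and an independent beta variable with parameters $1$ and $n-1$ (where $\beta_{1,0}=1$). Induction on $N$ gives the product formula of \cite{BHNY}, which is \cite[Corollary 1.3]{BNR}, in Neretin's joint form.

\begin{cor}\label{unitary}
Let $G\sim\mu_{U(N)}$, and let $\xi_1,\dots,\xi_N$ be independent, with $\xi_j\sim\rho_{N-j+1}$. Then
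\begin{equation}\label{product}
\big(D_k(G)\big)_{1\leq k\leq N}\law\Big(\prod_{j=1}^k(1-\xi_j)\Big)_{1\leq k\leq N}.
\end{equation}
\end{cor}

Next let $\tilde{\mathcal S}_N$ be the group of unitary matrices with one nonzero entry in each column. The orbit of $e_1$ consists of the vectors $\omega e_j$ with $|\omega|=1$. For $j=1$, the reflection $\omega\oplus\Id$ sends $e_1$ to $\omega e_1$. For $j>1$, use $e_1\mapsto\omega e_j$, $e_j\mapsto\bar\omega e_1$, the other basis vectors being fixed. This map also fixes $e_1+\omega e_j$, so it is a reflection. Thus (R) holds. The stabilizer is $1\oplus\tilde{\mathcal S}_{N-1}$, and under the Haar measure $\omega$ and $j$ are independent and uniform. Induction now gives \cite[Corollary 1.4]{BNR}.

\begin{cor}
If $G\sim\mu_{\tilde{\mathcal S}_N}$, then
$$\det(\Id_N-G)\law\prod_{n=1}^N\big(1-e^{\ii\theta_n}X_n\big),$$
where $\theta_n$ is a uniform angle, $X_n$ is Bernoulli with mean $1/n$, and all $2N$ variables are independent.
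\end{cor}

\begin{rem}
Formula \eqref{LU} remains true when $a$ and $c$ are $p\times p$ blocks. Suppose that $\mathcal H$ is instead the pointwise stabilizer of $e_1,\dots,e_p$, with Haar element $K=\Id_p\oplus H$ independent of $G$, and that every coset $g\mathcal H$ contains some $r$ with $\rank(\Id-r)\leq p$. The same proof gives
$$\det(\Id_N-G)\law D_p(G)\det(\Id_{N-p}-H).$$
With $p=2$ and the quaternionic reflections $\Id-us^{-1}u^*$, this covers the compact symplectic group, for which \cite[Lemma 3]{Ewens} makes a separate computation.
\end{rem}

\section{The minors, one column at a time}

For the full unitary group, reflections and stabilizers can both be avoided. We only use the usual description of a Haar distributed matrix of $U(N)$ by its columns $g_1,\dots,g_N$ (\cite[Section 1.2]{Meckes}):
\begin{equation}\tag{C}
\text{given $g_1,\dots,g_{k-1}$, $g_k$ is a uniform unit vector of $\{g_1,\dots,g_{k-1}\}^\perp$.}
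\end{equation}
Killip and Nenciu (\cite{KN}) also start from (C), but then reduce the matrix to Hessenberg form. We have not found the direct argument below in the literature. A related comparison of norms serves in \cite[Proposition 2.1]{BNN} to prove a uniqueness statement.

\subsection{A consequence of Pythagoras' theorem.}
For two orthonormal bases $(f_j)$ and $(g_j)$ of $\CC^N$, set
$$\Delta_k=\det\big(\langle f_i,f_j-g_j\rangle\big)_{1\leq i,j\leq k},\qquad\Delta_0=1.$$

\begin{lem}\label{pyth}
If $\Delta_{k-1}\neq0$, then $\Delta_k=(1-\langle v,g_k\rangle)\,\Delta_{k-1}$, where $v$ is a unit vector orthogonal to $g_1,\dots,g_{k-1}$ and is a continuous function of $f_1,\dots,f_k,g_1,\dots,g_{k-1}$ alone.
\end{lem}

\begin{proof}
By Cramer's rule, there is a unique $w\in f_k+\Span(f_1,\dots,f_{k-1})$ such that
$$\langle w,f_j\rangle=\langle w,g_j\rangle\qquad(j<k),$$
and it depends continuously on the listed vectors. Replacing the last row of $\Delta_k$ by $(\langle w,f_j-g_j\rangle)_{j\leq k}$ adds to it a combination of the other rows. The new row is $(0,\dots,0,1-\langle w,g_k\rangle)$, so $\Delta_k=(1-\langle w,g_k\rangle)\Delta_{k-1}$. Let $v$ be the orthogonal projection of $w$ on $\{g_1,\dots,g_{k-1}\}^\perp$. Then $\langle v,g_k\rangle=\langle w,g_k\rangle$, and
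\[
\|v\|^2=\|w\|^2-\sum_{j<k}|\langle w,g_j\rangle|^2=\|w\|^2-\sum_{j<k}|\langle w,f_j\rangle|^2=|\langle w,f_k\rangle|^2=1.\qedhere
\]
\end{proof}

\subsection{A second proof of Corollary \ref{unitary}.}
The corollary is the case $f_j=e_j$ of the following statement.

\begin{thm}\label{adapted}
Let $g_1,\dots,g_N$ be the columns of a Haar distributed matrix of $U(N)$. Let $(f_k)$ be an orthonormal basis such that $f_1$ is constant and each $f_k$ is a Borel function of $g_1,\dots,g_{k-1}$. Then $(\Delta_k)_{1\leq k\leq N}$ has the law of the right side of \eqref{product}.
\end{thm}

\begin{proof}
Suppose that $\Delta_{k-1}\neq0$ a.s., as is true for $k=1$. Put $\xi_k=\langle v,g_k\rangle$, with $v$ given by Lemma \ref{pyth}. Conditionally on $g_1,\dots,g_{k-1}$, the vector $v$ is a fixed point of the sphere on which $g_k$ is uniform. So $\xi_k$ has law $\rho_{N-k+1}$ and is independent of $g_1,\dots,g_{k-1}$, hence of $\xi_1,\dots,\xi_{k-1}$. Finally $\Delta_k=(1-\xi_k)\Delta_{k-1}\neq0$ a.s., and the induction continues.
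\end{proof}

\subsection{Extension to orthogonal polynomials.}
Suppose that $e_1$ is cyclic for $G\in U(N)$. For $1\leq k\leq N$, let $\Phi_k$ be the unique monic polynomial of degree $k$ such that $\Phi_k(G)e_1$ is orthogonal to $e_1,Ge_1,\dots,G^{k-1}e_1$. These are the monic orthogonal polynomials of the spectral measure of $(G,e_1)$. The joint law of their values at $1$ is derived in \cite[(2.5)]{BNR} from Szeg\H{o}'s recursion and the distribution of the Verblunsky coefficients found in \cite{KN}. It also follows from Theorem \ref{adapted}, by a suitable choice of $(f_k)$.

\begin{cor}
If $G\sim\mu_{U(N)}$, then $e_1$ is a.s.\ cyclic, and $(\Phi_k(1))_{1\leq k\leq N}$ has the law of the right side of \eqref{product}.
\end{cor}

\begin{proof}
We use Arnoldi's basis. Put $f_1=e_1$, $g_k=Gf_k$ and $E_k=\Span(f_1,\dots,f_k)$. For $k<N$, take the first of $g_k,e_1,\dots,e_N$ lying outside $E_k$, and let $f_{k+1}$ be its normalized component orthogonal to $E_k$. Then $f_k$ is a Borel function of $g_1,\dots,g_{k-1}$.

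Let us check that the matrix $(g_1,\dots,g_N)$ is Haar distributed. Complete $f_1,\dots,f_k$ to a unitary matrix $B_k$ by the Gram--Schmidt procedure on $e_1,\dots,e_N$, so that $B_1=\Id$. Suppose that $GB_k$ is Haar distributed. Its first $k$ columns are $g_1,\dots,g_k$. Given these, $V=B_k^{-1}B_{k+1}$ is a constant unitary matrix fixing $e_1,\dots,e_k$, and the remaining columns of $GB_k$ form a uniform orthonormal basis of $\{g_1,\dots,g_k\}^\perp$. Right multiplication by $V$ preserves this conditional law, so $GB_{k+1}$ is Haar distributed. By induction, so is $GB_N=(g_1,\dots,g_N)$.

For $k<N$, the space $E_k$ contains $g_1,\dots,g_{k-1}$, so it meets their orthogonal complement in a line. This complement has dimension at least $2$, and (C) gives $g_k\notin E_k$ a.s. Hence, almost surely, $E_k=\Span(e_1,\dots,G^{k-1}e_1)$ for all $k\leq N$, and $e_1$ is cyclic.

Let $P$ be the orthogonal projection on $E_k$, let $A$ be the restriction of $PG$ to $E_k$, and put $\chi(z)=\det(z\Id-A)$. Since $A^je_1=PG^je_1$ for $j\leq k$, the Cayley--Hamilton theorem gives $P\chi(G)e_1=\chi(A)e_1=0$. Thus $\chi=\Phi_k$. Computing in the basis $f_1,\dots,f_k$, we get $\Phi_k(1)=\Delta_k$, and Theorem \ref{adapted} applies.
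\end{proof}

The limit theorem stated at the end of \cite{BNR} is an application of this equality in law, and we do not revisit it.

\end{document}
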